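# The Complexity of Correlated Cluster-Based Randomized Experiments: Limits of Robust Variance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Candogan, Chen and Niazadeh ask how to correlate the treatment assignments of $n$ clusters so as to minimize the worst-case variance of the Horvitz–Thompson estimator. They regard this problem as intractable because its linear program is exponentially large. They give block designs whose relative error is $O(n^{-1/2})$ when cluster sizes are comparable.

We prove lower bounds for the problem. They hold for every fixed rational treatment probability, even when all cluster sizes are within a factor $1+\delta$ of each other. With sizes written in binary, deciding whether the optimal variance is at most a given threshold is both NP-hard and coNP-hard. Hence no mixed-integer linear formulation can be written in polynomial time unless NP = coNP. Under the randomized Exponential Time Hypothesis, drawing one assignment from an experiment with relative error $n^{-k}$ requires time $n^{\Omega(k)}$. Thus no efficient design converges to the optimum at a superpolynomial rate. These results do not exclude a fully polynomial approximation scheme.

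The proofs show that the designer and the adversary each face a number partitioning problem, on two different lists of numbers. We hide a Subset Sum instance in either list while keeping all pairwise correlations of order $1/n$.

*Subject classifications:* Experimental design, cluster-based randomization, robust optimization, computational complexity, convergence rates.

## 1 Introduction

When users of a platform influence each other, experimenters often assign whole clusters of users to treatment or control. This leaves fewer units to randomize, so the dependence among their assignments has a large effect on precision.

Candogan, Chen and Niazadeh (2023) model the choice of this dependence as a game against nature. Cluster $i$ has an unknown weighted outcome in $[0,w_i]$, and $w_i$ is called its size. An *experiment* is a distribution $P$ on $\{0,1\}^n$ with all marginals equal to $q$. Let $\Sigma(P)$ be its correlation matrix. The worst-case variance of the Horvitz–Thompson estimator, and its minimum, are

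$$V(P)=\max_{0\le y\le w} y^{\mathrm T}\Sigma(P)y,\qquad V^{\mathrm{OPT}}=\min_P V(P). \tag{1}$$

Minimizing over all correlation matrices instead gives a relaxation $V^{\mathrm{LB}}\le V^{\mathrm{OPT}}$.

They solve (1) for equal sizes. For unequal sizes they propose independent block randomization (IBR). For fixed $q$, its relative error is $O(\max_i w_i/\|w\|_2)$ (their Theorem 4.8).

### 1.1 Our Contributions

Their reason for settling for an approximation is that the natural formulation of (1) has exponentially many variables and constraints (their Section 2.2). This does not establish hardness. The input is only $n$ numbers. Moreover, the designer chooses the quadratic form that nature maximizes, so the hardness of quadratic maximization does not transfer. This leaves the following question.

> *How close to the optimum can an efficiently computable experiment be?*

Fix a rational $q$ and any $\delta>0$. We prove the following for integer sizes that are within a factor $1+\delta$ of each other.

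1. Deciding whether $V^{\mathrm{OPT}}\le t$ is NP-hard and coNP-hard, and is possible in polynomial time with an NP oracle. The same question for $V^{\mathrm{LB}}$ is coNP-hard.
2. Running an optimal experiment is itself hard. Unless NP = RP, no polynomial-time algorithm draws an assignment from one.
3. Under the randomized Exponential Time Hypothesis, relative error $n^{-k}$ costs time $n^{\Omega(k)}$. So the rate $n^{-1/2}$ of IBR cannot be improved to $n^{-\omega(1)}$ by any efficient design.

### 1.2 Related Literature

**Known Outcomes.** If $y$ is known and $q=1/2$, variance minimization is number partitioning. See Remark 2.2 of Candogan et al. (2023), and Morrison and Owen (2024). The optimal design then uses a single coin flip. Such a design is very poor for (1), so this observation does not give hardness of the robust problem.

**Hardness of Covariate Balancing.** Zhang (2022) and Rao and Zhang (2025) prove NP-hardness of minimizing the operator norm of the covariance of a randomly signed sum of vectors. These are the closest hardness results we know. Their reductions place a set system in covariates of dimension $\Theta(n)$, whereas (1) has one number per cluster. Pitowsky (1991) proves that membership in the correlation polytope is NP-complete, but there the moments are part of the input.

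**Negative Dependence and Other Estimators.** Koike, Lin and Wang (2024) minimize the largest second moment of a subset sum over couplings of given marginals. They obtain results for identical marginals and for $n=3$. With centered Gaussian marginals their problem is $V^{\mathrm{LB}}$, so our results show that its heterogeneous case is hard. In survey sampling, Aronow and Lopatto (2026) obtain an explicit minimax solution when the estimator may be recentered. Our results concern the uncentered estimator in (1).

**Techniques.** The complete graph with product weights in Section 2.2 is the one in Karp's (1972) reduction from Partition to Max Cut. Our trigger uses the variance inequality for integer-valued variables associated with Yamada (1961). Perturbing a lattice to make its quotient cyclic follows Paz and Schnorr (1987). Lemma 3.2 combines a standard Fourier estimate with the cancellation argument of Rådström (1952).

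### 1.3 Notation and Terminology

By symmetry we take $q\le 1/2$, and we take $\delta\le 1/100$. Implicit constants depend only on $q$ and $\delta$. Write $v=q(1-q)$, $W=\operatorname{diag}(w)$ and $A_P=W\Sigma(P)W$. For $S\subseteq[n]$, let $x(S)=\sum_{i\in S}x_i$ and $A(S)=\sum_{i,j\in S}A_{ij}$. By convexity, $V(P)=\max_S A_P(S)$.

A *moment pair* $(p,C)$ is a vector $p\in[0,1]^n$ and a symmetric matrix $C$ with $C_{ii}=p_i(1-p_i)$. Reading $p$ as a mean and $C$ as a covariance, it assigns a *formal expectation* to each polynomial of degree at most two. The pair is

- *realizable* if some distribution on $\{0,1\}^n$ has these moments;
- *$a$-balanced* if $Ca=0$;
- *$\beta$-flat* if $p_i=\beta+O(1/n)$ and $C_{ij}=O(1/n)$ for $i\ne j$.

A Subset Sum instance of *size* $m$ consists of at most $m$ positive integers $s_i$ and an integer target $\tau$, with $0\le\tau\le\sum s_i<2^m$. The Exponential Time Hypothesis (ETH) implies that, for some $\alpha>0$, these instances cannot be decided in time $O(2^{\alpha m})$. This follows from the sparsification lemma (Impagliazzo, Paturi and Zane 2001) and the textbook reduction from 3-SAT, which uses linearly many numbers with linearly many digits. Randomized ETH gives the same bound for randomized algorithms.

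Throughout, $m$ is sufficiently large. We call $n$ *admissible* if $m^{31}\le n\le 2^m$ and both $n/2$ and $qn$ are integers.

## 2 The Complexity of Robust Correlation Design

### 2.1 Main Results

**Theorem 2.1** (*Two Reductions*). *Fix a rational $q\in(0,\frac12]$ and $\delta>0$. Given a Subset Sum instance of size $m$ and an admissible $n$, one can compute in time $n^{O(1)}$ size vectors $w,w'\in\mathbb N^n$ and rational thresholds $t,t'$ as follows. The entries of each vector are at most $2^{31m}$ and within a factor $1+\delta$ of each other. With $\gamma=2^{-24m}$:*

*(a) If a solution exists, then $V^{\mathrm{OPT}}(w)\le t$. Every experiment for $w$ with $V(P)\le(1+\gamma)t$ draws, with probability at least $1/n$, an assignment from which a solution can be read off. In particular, $V^{\mathrm{OPT}}(w)>(1+\gamma)t$ if there is no solution.*

*(b) If there is no solution, then $V^{\mathrm{OPT}}(w')\le t'$. If a solution exists, then $V^{\mathrm{LB}}(w')>(1+\gamma)t'$.*

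We prove Theorem 2.1 in Section 4. An algorithm *samples* an experiment if its output is within total variation distance $1/(2n)$ of that experiment. Both corollaries below hold for each fixed rational $q$ and for integer sizes within a factor $1+\delta$ of each other. We prove them in Appendix A.1.

**Corollary 2.2** (*Exact Optimization*). *With sizes in binary, deciding whether $V^{\mathrm{OPT}}\le t$ is NP-hard and coNP-hard, and lies in $\mathrm P^{\mathrm{NP}}$. Deciding whether $V^{\mathrm{LB}}\le t$ is coNP-hard. Unless NP = coNP, no polynomial-time algorithm writes a mixed-integer linear program with value $V^{\mathrm{OPT}}$. Unless NP = RP, no polynomial-time algorithm samples an optimal experiment.*

**Corollary 2.3** (*Convergence Rates*). *Under ETH, there is $\kappa>0$ such that, for every sufficiently large constant $k$, no $O(n^{\kappa k})$-time algorithm approximates $V^{\mathrm{OPT}}$ within a factor $1+n^{-k}$. Under randomized ETH, the same holds for sampling an experiment with $V(P)\le(1+n^{-k})V^{\mathrm{OPT}}$. Both statements hold for sizes at most $n^{O(k)}$.*

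### 2.2 A Candidate Saddle Point

Suppose that $w_i^2=x_i(X-x_i)$, where $X=\sum_i x_i$. The matrix $A^*=X\operatorname{diag}(x)-xx^{\mathrm T}$ has diagonal $(w_i^2)$, and

$$A^*\mathbf 1=0,\qquad A^*(S)=X^2/4-\big(x(S)-X/2\big)^2. \tag{2}$$

An experiment with $A_P=A^*$ therefore has $V(P)\le X^2/4$. In the other direction, if the indicator of a random set has second-moment matrix $M$, then $\max_S A(S)\ge\langle M,A\rangle$. The next lemma supplies candidates for $M$.

**Lemma 2.4** (*Nature's Moments*). *Suppose $x_i/X\in[0.9/n,1.1/n]$ for all $i$. Let $T$ be a set of $O(1)$ indices and let $0\le\mu\le1/n$. There are $\lambda=\frac14+O(1/n)$ and a $\frac12$-flat, $x$-balanced pair $(p,C)$ with $x\cdot p=X/2$, such that $M=C+pp^{\mathrm T}$ has off-diagonal entries $\lambda+\mu\mathbb 1[i,j\in T]$. The pair is invariant under permutations preserving $x$ and $T$. For every symmetric $A$,*

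$$\langle M,A\rangle=\frac{X^2}{4}+\lambda\,\mathbf 1^{\mathrm T}A\mathbf 1+\sum_i(p_i-\lambda)(A_{ii}-A^*_{ii})+\mu\sum_{i\ne j\in T}(A_{ij}-A^*_{ij}). \tag{3}$$

*If $\mu=0$, the pair does not depend on $T$, and $p_i-\lambda\ge\frac14+\frac1{8n}$.*

We prove Lemma 2.4 in Appendix A.2. If both players' moments are realizable, the value of the game is $X^2/4$. For this, the designer must always treat exactly a fraction $q$ of $\sum w_i$. Nature must always select exactly half of $\sum x_i$.

The difficulty is that each player must also randomize over exact splits with prescribed correlations of order $1/n$. Textbook reductions force one linear equation per digit on every solution, which creates large correlations. We need an encoding that leaves the first two moments free.

## 3 Hiding Subset Sum in Nearly Uncorrelated Assignments

### 3.1 Preparation: Two Realization Lemmas

Our instances consist of a *core* $I\subset[n]$ with $|I|=o(n)$ and a *pool* of identical clusters. A pair $(p,C)$ is *realizable within $\eta$* if some distribution has mean exactly $p$ and covariance $C+E$, where $E$ is supported on off-diagonal entries within the pool and $\sum|E_{ij}|\le\eta$.

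**Lemma 3.1** (*The Pool*). *Let $a\in[0,2]^n$ equal $1$ on the pool, and fix $\beta\in(0,1)$. Let $(p,C)$ be $\beta$-flat, $a$-balanced and invariant under permutations of the pool. Suppose a random $z\in\{0,1\}^I$ realizes the restriction of $(p,C)$ to $I$, and $a\cdot p-\sum_{i\in I}a_iz_i$ is always within $\eta$ of an integer. Then $(p,C)$ is realizable within $\eta$.*

**Lemma 3.2** (*Mixing*). *Fix $\rho\in(0,\frac12)$. Let $g_1,\dots,g_k$ lie in an abelian group $G$ of order $2^{O(m)}$, with $k=m^{O(1)}$. Suppose each nontrivial character $\chi$ satisfies $|\chi(g_i)-1|\ge\rho$ for at least $m^2$ indices. Then, for every $r\in G$, every pair with $p\in[\rho,1-\rho]^k$ and $|C_{ij}|\le k^{-3}$ for $i\neq j$ is realized by a distribution on $\{z:\sum g_iz_i=r\}$.*

We prove these lemmas in Appendices A.3 and A.4.

### 3.2 Analytical Tool: A Lattice with a Rigid Coset

Fix $\beta=b_0/b\in\{q,\frac12\}$ in lowest terms. Let $\ell\ge16b$ be a fixed power of two and let $L=\ell^2$. Let $H$ be the Kronecker power of order $L$ of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\mathrm T}-2I_4$. Its rows $H_j\in\{\pm1\}^L$ are orthogonal and sum to $\ell\mathbf 1$. Set

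$$K=(b-b_0)m^{10},\qquad Y=K\ell/4,\qquad n_1=Y/(1-\beta).$$

Then $n_1$ and $\beta n_1$ are integers. Also $4K\le\beta n_1\le Y$, and $\beta n_1=Y$ only if $\beta=\frac12$.

**Lemma 3.3** (*The Lattice*). *After renumbering the columns of $H$, one can compute $y,d_1,\dots,d_L\in\mathbb Z^L$ and a homomorphism $\varphi:\mathbb Z^L\to\mathbb Z$ such that:*

1. *$d_j=KH_j+O(1)$, $y\in[Y-b,Y]^L$ and $y_1=Y$.*
2. *$\varphi(y)$ is positive, coprime to $b$ and at most $m^{O(1)}$.*
3. *The lattice $\Lambda=\{h:\varphi(h)\equiv0 \bmod 2\varphi(y)\}$ contains every $d_j$.*
4. *The only points of $\Lambda+y$ in $[-Y,Y]^L$ are $\pm y$.*

We prove Lemma 3.3 in Appendix A.5.

### 3.3 The Weight Vector

The gadget has three kinds of bits.

- The *trigger* $T$ has $4b^2$ bits, of which $c$ equal one. Put $c_0=2b_0(2b-1)$ and
$$\psi(c)=(c-c_0)(c-c_0-2b)\ge-b^2.$$
For independent Bernoulli$(\beta)$ bits, $\mathbb Ec=c_0+2b_0$ and $\operatorname{Var}c=4b_0(b-b_0)$, so $\mathbb E\psi(c)=0$.
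- The *lock* has $L$ classes of $n_1$ bits each. Class $j$ has $\beta n_1+h_j$ ones, so $h\in[-\beta n_1,Y]^L$. Some bits of class 1 are *slack* bits. All other lock bits are *plain*.
- The *witness* has one bit for each $s_i$.

The idea is as follows. Slightly negative correlations make $\mathbb E\psi(c)$ negative, so $\psi(c)<0$ must sometimes occur. On that rare event the lock freezes the slack bits, and the witness must solve the instance. At all other times the slack bits are free, which lets us restore the required moments.

Let $Q=2b\varphi(y)$, $R=2^m(b-b_0)Q+1$ and $N=QR\le4^m$. Choose integers $g_i,r\in[0,N)$ by the Chinese remainder theorem:

| | mod $Q$ | mod $R$ |
|---|---|---|
| trigger bit | $\varphi(y)$ | $0$ |
| plain bit of class $j$ | $b\varphi(e_j)$ | $0$ |
| slack bit | $b\varphi(e_1)$ | see below |
| witness bit $i$ | $0$ | $s_i$ |
| target $r$ | $c_0\varphi(y)+b\varphi(\beta n_1\mathbf 1)$ | $\tau+\Gamma$ |

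There are $m^2$ slack bits of residue $2^j$ for each $0\le j\le\log_2R$. One further slack bit has its residue chosen so that the total slack residue $\Gamma$ satisfies

$$(b-b_0)\Gamma\equiv b_0\textstyle\sum s_i-b\tau \pmod R. \tag{4}$$

We have $b_0\sum g_i\equiv br\pmod N$. Modulo $R$ this is (4). Modulo $Q$ the difference is $(4b^2b_0-bc_0)\varphi(y)=b_0Q$. Since $\gcd(b_0,b)=1$, we may add one of $0,N,\dots,(b-1)N$ to one witness weight so that $\beta\sum g_i$ is an integer congruent to $r$ modulo $N$.

Let $J=8m$ and $\varepsilon=2^{-J}/N\ge2^{-10m}$. Fix $j_0$ with $3\cdot2^{-j_0}\le\delta$. Define $a\in[1,1+\delta]^n$ as follows.

- Gadget bit $i$ has $a_i=1+\varepsilon g_i$.
- The *ladder* has $bm^2$ indices of value $1+k2^{-j}$ for each $k\in\{0,1,2,3\}$ and $j_0\le j\le J$.
- The remaining indices form the pool and have $a_i=1$.

The core consists of the gadget and the ladder, so $|I|=O(m^{10})$. Define the imbalance $\Delta(z)=a\cdot z-\beta\sum a_i$. Call $z$ *revealing* if its witness bits, or their complements, solve the Subset Sum instance.

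**Proposition 3.4** (*The Player Who Balances $a$*).

1. *We have $\Delta(z)\in\varepsilon\mathbb Z$ for every $z\in\{0,1\}^n$. If $\Delta(z)=0$ and $\psi(c)<0$, then $z$ is revealing.*
2. *Suppose a solution exists. Let $(p,C)$ be $\beta$-flat, $a$-balanced and invariant under permutations preserving $a$, with $a\cdot p=\beta\sum a_i$. If the formal expectation of $\psi(c)$ is at most zero, then $(p,C)$ is realizable.*

The opponent must balance a nonlinear function of $a$. The ladder makes this possible to much finer precision than $\varepsilon^2$, whether or not a solution exists. From now on, $\eta=n8^{-J}\le2^{-23m}$.

**Proposition 3.5** (*The Opponent*). *Let $f\in C^3[1,1+\delta]$ satisfy $f(1)=1$, $\frac13\le f'\le3$ and $\omega\le f'''\le2\omega$ for some $\omega\in[1/n,1]$. Let $a'\in[0,2]^n$ satisfy $a'_i=f(a_i)$ on the ladder and the pool. Every $a'$-balanced pair that is $q$-flat or $\frac12$-flat, and invariant under permutations of the pool, is realizable within $\eta$.*

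We prove these propositions in Appendices A.6 and A.7.

## 4 Analysis of the Two Reductions

Both reductions produce a gap of order $\varepsilon^2/n\ge2^{-21m}$. The quantities $n\eta$ and $\gamma n^2$ are at most $2^{-22m}$, so they are negligible in comparison.

### 4.1 Hardness for the Designer: Proof of Theorem 2.1(a)

Take $\beta=q$ and $w=a$. For $X>3$ define

$$x(u)=\frac{X-\sqrt{X^2-4u^2}}2=\frac{2u^2}{X+\sqrt{X^2-4u^2}}.$$

The function $X\mapsto\sum_i x(a_i)-X$ is decreasing and changes sign. Let $X$ be its root and put $x_i=x(a_i)$. Then $w_i^2=x_i(X-x_i)$. Since $u^2/X\le x(u)\le 2u^2/X$, we have $X^2=\Theta(n)$. Hence $x(u)=(1+o(1))u^2/X$ and $X^2=(1+o(1))\sum a_i^2$, so Lemma 2.4 applies.

**Upper bound.** The pair $(q\mathbf 1,C^*)$ with $C^*=vW^{-1}A^*W^{-1}$ is $q$-flat, $a$-balanced and invariant under permutations preserving $a$. Its off-diagonal entries are at most $-0.9v/n$, and $v\ge b^{-2}$. So the formal expectation of $\psi(c)$ is

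$$\psi^*=\sum_{i\ne j\in T}C^*_{ij}\le-3b^2/n.$$

If a solution exists, Proposition 3.4 gives an experiment with $A_P=A^*$. By (2), $V^{\mathrm{OPT}}\le X^2/4$.

**Lower bound.** Let $w_T$ be the common size of the trigger clusters. Take the pair of Lemma 2.4 with $\mu=\varepsilon^2/(5b^2w_T^2)$. We have

$$x'(u)=2u(X^2-4u^2)^{-1/2},\qquad x'''(u)=24X^2u(X^2-4u^2)^{-5/2}.$$

Thus $f(u)=x(u)/x(1)$ satisfies Proposition 3.5 with $\omega=20/n$. Nature's pair is therefore realizable within $\eta$. For any experiment $P$, the pool entries of $A_P$ have absolute value at most one. Hence $V(P)\ge\langle M,A_P\rangle-\eta$.

Let $Z\sim P$. Proposition 3.4(1) gives

$$\mathbf 1^{\mathrm T}A_P\mathbf 1=\frac{\mathbb E\Delta(Z)^2}v\ge\frac{\varepsilon^2}v\,\mathbb P[\Delta\ne0],$$

$$\sum_{i\ne j\in T}(A_P-A^*)_{ij}=\frac{w_T^2}v\big(\mathbb E\psi(c)-\psi^*\big)\ge\frac{w_T^2b^2}v\Big(\frac3n-\mathbb P[\Delta\ne0]-\mathbb P[Z\text{ revealing}]\Big).$$

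The matrices $A_P$ and $A^*$ have the same diagonal, and $\lambda\ge1/5$. So (3) yields

$$V(P)\ge\frac{X^2}4+\frac{\varepsilon^2}{5v}\Big(\frac3n-\mathbb P[Z\text{ revealing}]\Big)-\eta.$$

If $Z$ is revealing with probability less than $1/n$, this exceeds $X^2/4+\varepsilon^2/n$.

By bisection, compute a rational $t\in[X^2/4,\,X^2/4+\varepsilon^2/(2n)]$. Then $(1+\gamma)t<X^2/4+\varepsilon^2/n$. Finally, scale $w$ by $\varepsilon^{-1}$ and $t$ by $\varepsilon^{-2}$ to obtain integer sizes. $\square$

### 4.2 Hardness for Nature: Proof of Theorem 2.1(b)

Take $\beta=\frac12$ and $x=a$. Then $|T|=16$ and $\psi(c)=60-c(16-c)$. Let $\mathcal L_T$ be the Laplacian of the complete graph on $T$. Put

$$A^\circ=A^*+\tfrac14\varepsilon^2\mathcal L_T,\qquad w_i=\sqrt{A^\circ_{ii}},\qquad t_0=X^2/4+15\varepsilon^2.$$

For a set $S$ with indicator $z$, equation (2) gives

$$A^\circ(S)=t_0-\Delta(z)^2-\tfrac14\varepsilon^2\psi(c).$$

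**No solution exists.** By Proposition 3.4(1), either $\Delta=0$ and $\psi\ge0$, or $\Delta^2\ge\varepsilon^2$ and $\psi\ge-4$. In both cases $A^\circ(S)\le t_0$.

The pair $(q\mathbf 1,vW^{-1}A^\circ W^{-1})$ is $w$-balanced and invariant under permutations of the pool. It is $q$-flat because $w_i^2\ge n-1$. The function $f(u)=\sqrt{u(X-u)/(X-1)}$ tends to $\sqrt u$ in $C^3[1,1+\delta]$. So Proposition 3.5 applies with $\omega=\frac14$ and $a'=w/\sqrt{X-1}$. It gives an experiment with $A_P=A^\circ+(X-1)E/v$. Hence

$$V^{\mathrm{OPT}}\le t_0+2n\eta/v.$$

**A solution exists.** Take the pair of Lemma 2.4 with $\mu=0$, and let $p_T$ be its common marginal on $T$. The formal expectation of $\psi(c)$ is $60-240(p_T-\lambda)<0$. By Proposition 3.4, the pair is realizable. For every positive semidefinite $A$ with diagonal $(w_i^2)$, equation (3) gives

$$\max_S A(S)\ge X^2/4+60\varepsilon^2(p_T-\lambda)\ge t_0+7\varepsilon^2/n.$$

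The same bound therefore holds for $V^{\mathrm{LB}}$.

Set $t'=t_0+\varepsilon^2/n$, and round each $w_i$ up to a multiple of $2^{-30m}$. Both optimal values are $O(n^2)$, monotone in $w$ and homogeneous of degree two. So rounding changes them by $O(2^{-28m})$, which is negligible. Scaling the sizes to integers, and the threshold accordingly, completes the proof. $\square$

## 5 Conclusion and Further Directions

Each side of the min-max problem (1) is a separate source of hardness. This holds even for nearly equal sizes, although equal sizes admit an explicit solution. Under randomized ETH, efficient designs can approach the optimum at most at a polynomial rate.

Our gaps are very small and our instances are very large, so the results do not bear on the practical quality of IBR. Two questions remain. Does (1) admit a fully polynomial approximation scheme? Such a scheme would match Corollary 2.3 up to the constant in the exponent. Is the threshold problem complete for $\mathrm P^{\mathrm{NP}}$ under many-one reductions?

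## A Proofs

### A.1 Proofs of Corollaries 2.2 and 2.3

For Corollary 2.2, apply Theorem 2.1 with the smallest admissible $n$. Part (a) gives NP-hardness. Part (b) gives coNP-hardness for both values, since $V^{\mathrm{LB}}\le V^{\mathrm{OPT}}$.

Mixed-integer linear feasibility is in NP. A minimization formulation would therefore put the threshold problem in NP, and a maximization formulation would put it in coNP. Either implies NP = coNP. If a solution exists, $2n$ runs of a sampler find one with probability at least $1-1/e$. A polynomial-time sampler thus gives NP = RP.

For membership in $\mathrm P^{\mathrm{NP}}$, we use the polynomial-time equivalence of linear optimization and separation for rational polyhedra of polynomial facet complexity (Grötschel, Lovász and Schrijver 1988). An NP oracle optimizes over $\operatorname{conv}\{zz^{\mathrm T}:z\in\{0,1\}^n\}$, and hence separates over it. The marginal constraints and the constraints $A_P(S)\le t$ are linear in $(\mathbb EZZ^{\mathrm T},t)$, and the oracle separates these too. So we can minimize $t$ exactly.

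For Corollary 2.3, let $k\ge26$ and take the smallest admissible $n\ge2^{25m/k}$. Then $(1+n^{-k})^2<1+\gamma$, and the sizes are $n^{O(k)}$. By Theorem 2.1(a), one call to the approximation algorithm, or $2n$ calls to the sampler, decides Subset Sum. The total time is $2^{(25\kappa+O(1/k))m}$. For $\kappa=\alpha/50$ and large $k$, this contradicts the bound in Section 1.3. $\square$

### A.2 Proof of Lemma 2.4

Let $\theta_i=x_i/X$. Given $\lambda$, define the off-diagonal entries of $M$ as stated, and put

$$M_{ii}=p_i=\frac{\sum_{j\ne i}M_{ij}x_j}{X/2-x_i}=\frac{2\lambda(1-\theta_i)}{1-2\theta_i}+O(\mu/n).$$

Then $Mx=(X/2)p$. The equation $x\cdot p=X/2$ is linear in $\lambda$, and its solution is $\frac14+O(1/n)$. This gives flatness and $Cx=0$. Invariance is clear from the formula.

Next, $\langle M,A^*\rangle=X(x\cdot p)-x^{\mathrm T}Mx=X^2/4$. Expanding $\langle M,A-A^*\rangle$ and using $A^*\mathbf 1=0$ gives (3).

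If $\mu=0$, then $p_i-\lambda=\lambda/(1-2\theta_i)$ and $1/(4\lambda)=1+\sum_j\theta_j^2/(1-2\theta_j)\le1+1.2/n$. Therefore

$$\frac1{4(p_i-\lambda)}\le\Big(1-\frac{1.8}n\Big)\Big(1+\frac{1.2}n\Big)\le1-\frac1{2n}.\qquad\square$$

### A.3 Proof of Lemma 3.1

Let the pool have $n_0$ indices with common marginal $p_0$. Put

$$U=a\cdot p-\sum_{i\in I}a_iz_i=n_0p_0+\sum_{i\in I}a_i(p_i-z_i).$$

Since $|I|=o(n)$, we have $U\in[0,n_0]$. From $Ca=0$ we get

$$\mathbb EU=n_0p_0,\qquad\operatorname{Cov}(z_i,U)=\sum_{j\notin I}C_{ij},\qquad\operatorname{Var}U=\sum_{i,j\notin I}C_{ij}.$$

Given $z$, round $U$ without bias to a neighboring integer, and select that many pool indices uniformly at random. Rounding preserves the first two identities and raises the variance by at most $\eta$. By symmetry of the pool, these sums determine the individual moments. $\square$

### A.4 Proof of Lemma 3.2

Let $\mathbb E$ refer to independent Bernoulli$(p_i)$ bits, and put $\bar z_i=(z_i-p_i)/\sqrt{p_i(1-p_i)}$. Let $\Phi(z)$ list all $\bar z_i$ and all $\bar z_i\bar z_j$ with $i<j$. These at most $k^2$ functions have mean zero, are orthonormal, and are bounded by $1/\rho$.

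Let $B$ be the cube $\|\theta\|_\infty\le\rho/k^2$. For $\theta\in B$, the function $1+\theta\cdot\Phi$ is a probability density under which $\Phi$ has mean $\theta$.

Write $g\cdot z=\sum g_iz_i$. Let $F$ be a bounded function of at most four bits. Fourier inversion gives

$$|G|\,\mathbb E\big[F\,\mathbb 1[g\cdot z=r]\big]=\mathbb EF+\sum_{\chi\ne1}\chi(-r)\,\mathbb E[F\chi(g\cdot z)]=\mathbb EF+O(e^{-\Omega(m^2)}).$$

Indeed, each term of the sum contains at least $m^2-4$ factors with $|1-p_i+p_i\chi(g_i)|\le\sqrt{1-\rho^4}$, and $|G|=2^{O(m)}$. So conditioning the density on $g\cdot z=r$ moves the mean of $\Phi$ by $e^{-\Omega(m^2)}$, uniformly in $\theta\in B$.

Let $\mathcal C=\operatorname{conv}\{\Phi(z):g\cdot z=r\}$. We have shown that $B\subseteq\mathcal C+\frac12B$. Comparing support functions gives $\frac12B\subseteq\mathcal C$. The required mean of $\Phi$ has entries of absolute value at most $k^{-3}/\rho^2$. It lies in $\frac12B$ because $k\ge m^2$ is large. $\square$

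### A.5 Proof of Lemma 3.3

Write the matrix with rows $H_2,\dots,H_L$ in Smith normal form as $U_1[D\mid0]U_2$, with $U_1,U_2$ unimodular and $D$ diagonal. Let $d_2,\dots,d_L$ be the rows of

$$U_1\big(K[D\mid0]+[0\mid I_{L-1}]\big)U_2.$$

Then $d_j=KH_j+O(1)$. The last $L-1$ columns of the middle matrix form a triangular matrix with unit diagonal. So $d_2,\dots,d_L$ extend to a basis of $\mathbb Z^L$. Hence $\varphi(h)=\det(h,d_2,\dots,d_L)$ is onto $\mathbb Z$, and its kernel is their integer span.

For each prime dividing $b$, choose a coordinate $j$ for which that prime does not divide $\varphi(e_j)$. By the Chinese remainder theorem, some $y'\in\{0,\dots,b-1\}^L$ supported on the chosen coordinates makes $\varphi(Y\mathbf 1-y')$ coprime to $b$. Put $y=Y\mathbf 1-y'$. Fewer than $L$ coordinates were chosen, so we may renumber to get $y_1=Y$. Change the sign of $\varphi$ if needed. The determinant formula gives $\varphi(y)=m^{O(1)}$.

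Put $d_1=4y-\sum_{j\ge2}d_j$. Since $4Y\mathbf 1=K\sum_jH_j$, we have $d_1=KH_1+O(1)$. The lattice $\Lambda$ is generated by $2y,d_2,\dots,d_L$, so it contains $d_1$.

In the basis $(d_j)$, the vector $y$ is $\frac14\mathbf 1$ and the coset $\Lambda+y$ is $\pm\frac14\mathbf 1+\mathbb Z^L$. Any point of this coset other than $\pm y$ has coefficients whose squares sum to at least $L/16+1/2$. Its Euclidean length is therefore at least

$$\big(K\ell-O(1)\big)\sqrt{L/16+1/2}>K\ell^2/4=Y\sqrt L.$$

So it lies outside $[-Y,Y]^L$. $\square$

### A.6 Proof of Proposition 3.4

**Part 1.** Both $n$ and the ladder multiplicities are divisible by $b$. Hence $\beta\sum a_i\equiv\varepsilon r$ modulo $2^{-J}=\varepsilon N$. Thus $\Delta(z)\in\varepsilon\mathbb Z$. Moreover, $\Delta(z)\in2^{-J}\mathbb Z$ exactly when $\sum g_iz_i\equiv r\pmod N$.

Modulo $Q$, this congruence reads $(c-c_0)\varphi(y)+b\varphi(h)\equiv0$. Since $\varphi(y)$ is coprime to $b$, this is equivalent to

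$$c=c_0+b\nu\ \text{ for an integer }\nu,\qquad h+\nu y\in\Lambda. \tag{5}$$

Modulo $R$, it reads

$$\sum_{\text{witness}}s_iz_i+\sum_{\text{slack}}g_iz_i\equiv\tau+\Gamma. \tag{6}$$

Suppose $\Delta(z)=0$ and $\psi(c)<0$. Then $\nu=1$, so $h=\pm y$ by Lemma 3.3.

- If $h=y$, all bits of class 1 equal one. Then (6) gives $\sum s_iz_i\equiv\tau$.
- If $h=-y$, then $\beta=\frac12$ and all bits of class 1 equal zero. Then (4) and (6) give $\sum s_i(1-z_i)\equiv\tau$.

Since $R>2^m$, these congruences are equalities. So $z$ is revealing.

**Part 2.** By Lemma 3.1 with zero error, it suffices to realize the core moments on assignments satisfying

$$\sum_{i\in I}a_iz_i\equiv\beta\sum_i a_i\pmod1. \tag{7}$$

Call a distribution or pair *symmetric* if it is invariant under permuting the trigger bits and permuting the plain bits within each lock class. The given pair is symmetric.

*Step 1: the rare event.* Take $c=c_0+b$, $h=y$, and a solution on the witness bits. Then (5) and (6) hold. Subsets of the ladder represent every multiple of $2^{-J}$ modulo one, so we can set the ladder bits to satisfy (7). Symmetrize this assignment to obtain a distribution $P_0$. On its support, $\psi(c)=-b^2$.

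Write the formal expectation of $\psi(c)$ as $-b^2\pi$. Then $\pi\ge0$, and $\pi=O(1/n)$ by flatness. Subtract $\pi$ times the raw moments of $P_0$ from the required raw moments, and divide by $1-\pi$. The resulting pair is symmetric and $\beta$-flat, and it gives $\psi(c)$ formal expectation zero. It remains to realize this pair, which we again call $(p,C)$.

*Step 2: the counts.* Let $\sigma=(c-c_0)/(2b)$. Since $n\ge K^3$, the formal moments satisfy

$$\mathbb E\sigma^2=\mathbb E\sigma=\beta+O(K^{-3}),\qquad \mathbb Eh,\ \mathbb E\sigma h=O(K^{-2}),\qquad \mathbb Ehh^{\mathrm T}=\beta(1-\beta)n_1I_L+O(K^{-1}).$$

Draw $\sigma\in\{0,1\}$ with the required mean. Given $\sigma$, it suffices to draw $h\in\Lambda$ with a specified mean of order $K^{-2}$ and with the second moment above.

The Gram matrix of $(d_j)$ is $K^2LI_L+O(K)$. In this basis the required mean is a vector $\bar h=O(K^{-3})$, and the required second moment is

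$$\Omega=\frac{\beta(1-\beta)n_1}{K^2L}I_L+O(K^{-2}).$$

Its diagonal entries are $\Theta(1/K)$. Assign mass

- $|\Omega_{ij}|/2$ to each of $\pm(d_i+\operatorname{sgn}(\Omega_{ij})d_j)$, for $i<j$;
- $\frac12\big(\Omega_{ii}-\sum_{j\ne i}|\Omega_{ij}|\pm\bar h_i\big)$ to $\pm d_i$.

These masses are nonnegative and sum to $O(1/K)$. Put the rest at zero. Then $\zeta=(\sigma,h)$ has its required first and second moments, and (5) holds with $\nu=2\sigma$. Also $\|h\|_\infty\le2K+O(1)\le\beta n_1/2+O(1)$.

*Step 3: moments of the free bits.* Let $F$ consist of the witness, slack and ladder bits, so $|F|=O(m^3)$. For $i\in F$, use the formal moments to define

$$p_i(\zeta)=p_i+\operatorname{Cov}(z_i,\zeta)\operatorname{Cov}(\zeta)^{-1}(\zeta-\mathbb E\zeta).$$

Rescale $\zeta$ to $(\sigma,h/\sqrt K)$, a vector of length $O(\sqrt K)$. Its moments, including its covariances with $z_i$, are within $O(K^{-2})$ of those for independent Bernoulli$(\beta)$ bits. For such bits its covariance is a fixed positive diagonal matrix. Hence

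$$p_i(\zeta)=\beta+\mathbb 1[i\text{ is slack}]\,h_1/n_1+O(1/K).$$

So $p_i(\zeta)\in[\beta/3,1-\beta/3]$ and $\operatorname{Var}p_i(\zeta)=O(1/K)$.

Given $\zeta$, we shall draw $z_F$ with means $p_i(\zeta)$ and off-diagonal covariances

$$C_{ij}-\operatorname{Cov}\big(p_i(\zeta),p_j(\zeta)\big)=O(1/K)=o(|F|^{-3}).$$

We then fill the trigger and the plain bits uniformly at random so as to obtain the counts specified by $\zeta$. There is room in class 1 because $|F|=o(K)$.

By the law of total covariance, $(\zeta,z_F)$ then has the required first and second moments. The trigger count and the plain counts are affine functions of $(\zeta,z_F)$. By symmetry, all core moments are therefore correct.

*Step 4: the congruence.* It remains to draw $z_F$ subject to (7). Given $\zeta$, the left side of (7) is a constant plus $\sum_{i\in F}\tilde a_iz_i$. For witness and ladder bits, $\tilde a_i=a_i$. For a slack bit, $\tilde a_i$ is $a_i$ minus the weight of a plain bit of class 1.

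All $\tilde a_i$ lie in $G=\varepsilon Q\mathbb Z/\mathbb Z$, which has order $R2^J$. By (5), so does the required value of their sum. Let $G_0=2^{-J}\mathbb Z/\mathbb Z$. The map $\varepsilon g\mapsto g\bmod R$ identifies $G/G_0$ with $\mathbb Z_R$. Let $\chi$ be a nontrivial character of $G$.

- Suppose $\chi$ is nontrivial on $G_0$. On $G_0$ it equals $u\mapsto e^{2\pi\mathrm i\xi u}$ for an integer $1\le|\xi|\le2^{J-1}$. Take the least $j\ge j_0$ with $|\xi|2^{-j}\le\frac12$. Then $|\xi|2^{-j}\ge2^{-j_0}$, so $\chi$ is bounded away from one on the ladder value $1+2^{-j}$.
- Otherwise $\chi$ is a character $g\mapsto e^{2\pi\mathrm i\theta g}$ of $\mathbb Z_R$, with $1/R\le|\theta|\le\frac12$. Some $0\le j\le\log_2R$ has $2^j|\theta|\in[\frac14,\frac12]$. So $\chi$ is bounded away from one on the $m^2$ slack bits of residue $2^j$.

Lemma 3.2 now supplies the conditional distribution of $z_F$. $\square$

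### A.7 Proof of Proposition 3.5

Let $D=8^J$. For $i\in I$, let $g'_i$ be an integer nearest to $Da'_i$, with one exception: $m^2$ ladder indices of value $1$ receive $D+1$. Write $\|\cdot\|$ for distance to the nearest integer. We show that, for every integer $1\le|\xi|\le D/2$, at least $m^2$ indices have $\|\xi g'_i/D\|=\Omega(1)$.

**Case One: $|\xi|\ge D/1000$.** The indices with $g'_i=D+1$ suffice.

**Case Two: $|\xi|\le2^J/6$.** Take the least $j\ge j_0$ with $3|\xi|2^{-j}\le\frac12$. Then $j\le J$, and the bounds on $f'$ give

$$\min\{2^{-j_0}/3,\ 1/36\}\le|\xi|\big(f(1+2^{-j})-1\big)\le1/2.$$

Rounding changes this quantity by $o(1)$. The ladder indices of value $1+2^{-j}$ suffice.

**Case Three: $2^J/6<|\xi|<D/1000$.** The inequality $2\omega|\xi|8^{-j}\le\frac12$ holds at $j=J$. It fails at $j=j_0$, since $\omega\ge2^{-m}$. Take the least $j$ at which it holds. By the mean value theorem for third differences,

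$$|\xi|\Big(f(1+3\cdot2^{-j})-3f(1+2\cdot2^{-j})+3f(1+2^{-j})-1\Big)\in\Big[\frac1{32},\frac12\Big].$$

Rounding changes this quantity by at most $7/2000$, so it stays at least $1/40$ from the integers. One of the three ladder values therefore has $\|\xi g'_i/D\|\ge1/280$.

Thus the $g'_i$ satisfy the hypothesis of Lemma 3.2 in $\mathbb Z_D$. The required off-diagonal covariances are $O(1/n)=o(|I|^{-3})$, because $n\ge m^{31}$. Apply that lemma with $r$ an integer nearest to $D\,a'\cdot p$. On the support of the resulting distribution,

$$\Big\|a'\cdot p-\sum_{i\in I}a'_iz_i\Big\|\le\frac{|I|+1}D\le\eta.$$

Lemma 3.1 completes the proof. $\square$
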